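# The exact ratio of degree sorting, and a near-linear 8/9-ratio combinatorial algorithm, for maximum k-vertex cover in bipartite graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study algorithms for max $k$-vertex cover in unweighted bipartite graphs that take a prefix of an ordering of one side and complete it optimally in the other. When both sides are ordered by degree and all prefixes are tried, we show that the ratio is exactly $3/4$. Our tight instances also disprove the ratio 0.821 reported by Bonnet, Escoffier, Paschos and Stamoulis. We then choose the prefix differently and obtain ratio $8/9$ by a deterministic combinatorial algorithm running in time $O(m\log^3 n)$. Finally, we consider the best orderings based on $r$ times iterated degrees, with worst-case ties and no limit on computation. Their ratio tends to $8/9$ faster than any power of $1/r$, but never reaches it.

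## 1 Introduction

An instance of max $k$-vertex cover consists of a graph with $n$ vertices and $m$ edges and an integer $k$. One looks for $k$ vertices that together touch as many edges as possible. The problem is NP-hard even in bipartite graphs [2, 6].

The greedy algorithm has ratio $1-1/e$. Linear programming gives $3/4$ in general graphs [1]. In bipartite graphs it gives $8/9$, which is the integrality gap of the natural relaxation [6]. Semidefinite hierarchies give 0.92 in all graphs [14], in polynomial time of high degree. An approximation schema for the bipartite case is announced in the preprint [17], which we have not verified and do not use.

Bonnet, Escoffier, Paschos and Stamoulis [4] asked how well combinatorial methods can do in bipartite graphs. Their algorithm takes vertices of large degree in one side and spends the remaining budget optimally in the other. They reported ratio 0.821, found by a non-linear solver which, as they point out, does not certify global optimality. The journal version [5] presents this figure as strong evidence and proves $34/47\approx0.723$ for a simpler strategy. Paschos [16] proves 0.7 for a related algorithm.

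**Our Contribution.** We ask *how much such an algorithm loses by sorting on degrees, and what it should sort on instead.* There are three answers.

1. Sorting on degrees has ratio exactly $3/4$ (Theorem 1). The algorithm of [4], with the parameters for which 0.821 is reported, has ratio at most 0.7505 (Corollary 1).
2. A prefix chosen by means of short augmenting paths gives ratio $8/9$, with no $\varepsilon$ loss, in deterministic time $O(m\log^3n)$ (Theorem 2).
3. With worst-case ties, no fixed number of iterations of the degree suffices for $8/9$. However, $O(\log^2(1/\varepsilon))$ iterations carry enough information for $8/9-\varepsilon$ (Theorem 3).

Theorem 2 does not improve the semidefinite ratio. It raises the proved ratio of this line of combinatorial algorithms from $34/47$ to that of linear programming, and it does so without solving the relaxation. Solving the relaxation is at least as hard as computing the size of a maximum bipartite matching, for which we know of no $O(m\operatorname{polylog} n)$ algorithm.

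The main new tool is Lemma 2: rounding does strictly better than $8/9$ on solutions that use both sides. This surplus pays for stopping the flow computation early.

## 2 Preliminaries

Let $B=(V_1,V_2,E)$ be a simple unweighted bipartite graph without isolated vertices, let $V=V_1\cup V_2$, and let $1\le k\le n$. For $X\subseteq V$, we write $\delta(X)$ for the number of edges covered by $X$ and $\deg(X)$ for the sum of the degrees in $X$. The two agree when $X$ lies in one side.

A *solution* is a set of at most $k$ vertices. We fix an optimal solution $O$ of size $k$, and set $O_i=O\cap V_i$, $k_i=|O_i|$ and $\mathrm{opt}=\delta(O)$. The value returned by the algorithm under discussion is $\mathrm{sol}$. Operations on $O(\log n)$-bit numbers take unit time.

Let $P\subseteq V_i$ with $|P|\le k$. The *completion* of $P$ adds the $k-|P|$ vertices of the other side that cover the most edges not covered by $P$, or that whole side if it is smaller. It can be computed in time $O(m)$, and it is optimal among solutions $K$ with $K\cap V_i=P$.

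Given an order on each side, algorithm SCAN completes every prefix of size $0,\dots,k$ of either order and returns the best result. Hence:

$$\mathrm{sol}\ge\delta(K)\quad\text{for every solution } K \text{ that meets some side in a prefix.}\tag{1}$$

With orders by non-increasing degree, SCAN is the algorithm of [4, Section 3.2].

SCAN runs in time $O(m)$. To see this, keep the residual degrees of the other side in a sorted array. To decrement one, swap its vertex with the last vertex of the same residual degree and lower that entry. The sum of the first $k-|P|$ entries is then maintained in constant time per edge and per prefix.

## 3 The exact ratio of the degree order

**Theorem 1.** *With both sides ordered by non-increasing degree, the worst-case ratio of SCAN is exactly $3/4$, whatever the rule for breaking ties.*

### 3.1 A 3/4-approximation

Let $\ell=\mathrm{opt}-\mathrm{sol}$ and assume $\ell>0$. Since $\delta(K)\ge\mathrm{opt}-\deg(O\setminus K)$, every $K$ as in (1) satisfies

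$$\deg(O\setminus K)\ge\ell.\tag{2}$$

Taking $K=O_{3-i}$ gives $\deg(O_i)\ge\ell$. Let $Y_i$ be the shortest final segment of $O_i$ with $\deg(Y_i)\ge\ell$, let $y_i=|Y_i|$, and let $v_i$ be the first vertex of $Y_i$. Then $\deg(v_i)\ge\ell/y_i$. By symmetry assume $y_1\le y_2$, and set $\theta=\ell/y_2$.

**Claim 1.** *At least $y_i$ vertices of $V_i\setminus O$ precede $v_i$.*

*Proof.* Otherwise the prefix $P$ ending at $v_i$ has at most $(k_i-y_i+1)+(y_i-1)=k_i$ vertices. Then $K=P\cup O_{3-i}$ is a solution with $O\setminus K=Y_i\setminus\{v_i\}$. By the minimality of $Y_i$, this contradicts (2). ∎

**Claim 2.** *At least $y_2$ vertices of $V_1\setminus O$ have degree at least $\theta$.*

*Proof.* Let $P$ be the prefix of $V_1$ formed by the vertices of degree at least $\theta$, and suppose $|P\setminus O|\le y_2-1$. Since $v_1\in P$, the number $x=|O_1\setminus P|$ is at most $y_1-1$. Let $Z$ consist of the last $z=y_2-1-x\ge0$ vertices of $O_2$. Then $K=P\cup(O_2\setminus Z)$ has at most $k$ vertices, and $\deg(O\setminus K)\le x\theta+\deg(Z)$.

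If $z=0$, this bound is $(y_2-1)\theta<\ell$. If $z>0$, then $Z$ consists of the $z$ vertices of smallest degree in $Y_2\setminus\{v_2\}$, so $\deg(Z)<z\ell/(y_2-1)$. As $x\theta\le x\ell/(y_2-1)$, the bound is again less than $\ell$. Both cases contradict (2). ∎

Now form two solutions, each contained in one side. The first is $O_1$ plus the first $y_2$ vertices of $V_1\setminus O$. By the claims, $y_1$ of the added vertices have degree at least $\ell/y_1$, and the others have degree at least $\theta$. The second is $O_2$ plus the first $y_1$ vertices of $V_2\setminus O$, which have degree at least $\theta$ by Claim 1. Both are solutions because $y_i\le k_i$. By (1),

$$\mathrm{sol}\ge\deg(O_1)+\ell+(y_2-y_1)\theta,\qquad \mathrm{sol}\ge\deg(O_2)+y_1\theta .$$

Adding these gives $2(\mathrm{opt}-\ell)\ge\mathrm{opt}+2\ell$, that is, $\ell\le\mathrm{opt}/4$.

### 3.2 Tight instances

Let $2\le d\le h<N$. Put $h$ *hubs*, $N$ *decoys*, $N$ *centres* and $dN$ *leaves* in each side. Join every hub to all decoys of the opposite side. Join every centre to $d$ leaves of its own in the opposite side. Let $k=2N+2h$.

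The hubs and centres cover all edges, so $\mathrm{opt}=2N(h+d)$. A solution with $z\le N+2h$ centres covers at most

$$2Nh+dz+(k-z)\le 2Nh+d(N+2h)+N\tag{3}$$

edges.

Take $h=d+1$, so that decoys precede centres in every degree order. Suppose a solution meets $V_i$ in a prefix. Either it has no centre in $V_i$, or it contains $N$ decoys. In both cases it has at most $N+2h$ centres, and (3) applies. With $N=d^2$ and $d\to\infty$, the ratio of (3) to $\mathrm{opt}$ tends to $3/4$. This completes the proof of Theorem 1.

**Corollary 1.** *The algorithm of [4, Section 4], with its two separation parameters set to $10^{-5}$ as in the final results of [4], has ratio at most $0.7505$.*

*Proof.* Take $h=d+1$ and $N=1000d$. For every guess made by that algorithm, each of its solutions $\mathrm{SOL}_1,\dots,\mathrm{SOL}_4$ meets some side in a prefix. Each of $\mathrm{SOL}_5$ and $\mathrm{SOL}_6$ takes at most $2\lceil10^{-5}k\rceil\le2h$ vertices from one of the sides, so it has at most $N+2h$ centres. Thus (3) bounds all six solutions, and its ratio to $\mathrm{opt}$ tends to $3002/4000$ as $d\to\infty$. ∎

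Already for $d=10$, the algorithm covers at most 33220 of the 42000 edges, a ratio below 0.791. In the variables of [4], the limiting configuration is $B=C=I_6=P_5=1$ with all other cuts empty.

## 4 An 8/9-approximation in near-linear time

Define the *balance* and the *augmented value* of $X\subseteq V$ by

$$\mathrm{bal}(X)=\min\{\delta(X\cap V_1),\delta(X\cap V_2)\},\qquad \delta^*(X)=\delta(X)+\frac{\mathrm{bal}(X)}{288}.$$

Call $X$ *good at price $\lambda$* if $\delta^*(X)\ge\mathrm{opt}+\lambda(|X|-k)$. The *candidates* of a pair $X,Y$ are those sets $Z\cap V_i$, with $Z\in\{X,Y,X\cap Y,X\cup Y\}$ and $i\in\{1,2\}$, that have at most $k$ vertices.

The algorithm searches for a price, in the manner of Jain and Vazirani [11].

1. Set $(\lambda_X,X)=(m,\emptyset)$ and $(\lambda_Y,Y)=(0,V)$.
2. While $\lambda_X-\lambda_Y>1/(9n)$, use Lemma 3 to compute a set $Z$ that is good at $\lambda=(\lambda_X+\lambda_Y)/2$. If $|Z|<k$, replace $(\lambda_X,X)$ by $(\lambda,Z)$. Otherwise replace $(\lambda_Y,Y)$ by $(\lambda,Z)$.
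3. Return the best completion of a candidate of $X,Y$.

**Theorem 2.** *In unweighted bipartite graphs, this deterministic algorithm runs in time $O(m\log^3n)$ and satisfies $\mathrm{sol}\ge\frac89\mathrm{opt}$.*

### 4.1 Rounding two sets

The bound $w/9$ below is, in essence, the computation behind the ratio of [6]. We include a proof.

**Lemma 1.** *Let $g$ be the coverage function of a bipartite graph with non-negative edge weights. Let $P$ and $Q$ lie in opposite sides, with $a=g(P)$ and $b=g(Q)$. Let $q\in[0,1]$, let $w=(1-q)a+qb$, and let $\kappa\ge(1-q)|P|+q|Q|$ be an integer. Then there is $K\subseteq P\cup Q$ with $|K|\le\kappa$ such that $K\cap P\in\{\emptyset,P\}$ or $K\cap Q\in\{\emptyset,Q\}$, and*

$$w-g(K)\le\min\{w/9,\ a,\ b\}.$$

*Proof.* Let $K$ be the best set of the required size and form, and let $\ell=w-g(K)$. The best $\min\{\kappa,|Q|\}$ vertices of $Q$ cover at least $qb$, so $\ell\le a$. Symmetrically, $\ell\le b$.

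For the remaining bound assume $|P|\le|Q|$, so that $\kappa\ge|P|$. If $a\ge b$ or $\kappa\ge|Q|$, one of $P,Q$ shows that $\ell\le0$. Otherwise put $c=b-a>0$ and $z=|P|/|Q|$.

The best $\kappa$ vertices of $Q$ cover at least $(q+(1-q)z)b$. The set $P$, together with the best $\kappa-|P|$ further vertices of $Q$, covers at least $a+q(1-z)c$. Hence

$$\ell\le(1-q)(a-zb)\qquad\text{and}\qquad\ell\le qzc.$$

Multiplying by $qc$ and $(1-q)b$ respectively, and adding, gives $\ell\,(qc+(1-q)b)\le q(1-q)ac$. By Cauchy–Schwarz,

$$w\,(qc+(1-q)b)=\big((1-q)a+qa+qc\big)\big(qc+(1-q)c+(1-q)a\big)\ge9q(1-q)ac .$$

So $\ell\le w/9$. ∎

**Lemma 2.** *Let $X,Y\subseteq V$ and $p\in[0,1]$ satisfy $(1-p)|X|+p|Y|\le k$. Then the completion of some candidate of $X,Y$ covers at least $\frac89\big((1-p)\delta^*(X)+p\,\delta^*(Y)\big)$ edges.*

*Proof.* Let $C=X\cap Y$ and

$$P_1=(X\setminus C)\cap V_1,\quad Q_1=(Y\setminus C)\cap V_2,\quad P_2=(X\setminus C)\cap V_2,\quad Q_2=(Y\setminus C)\cap V_1 .$$

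Delete $C$ and its edges. Replace each edge between $P_1$ and $P_2$, or between $Q_1$ and $Q_2$, by two pendant edges of weight $1/2$, one at each end. No edge now joins $P_1\cup Q_1$ to $P_2\cup Q_2$.

Let $g$ be the new coverage function, and put $a_i=g(P_i)$ and $b_i=g(Q_i)$. For $K\subseteq(X\cup Y)\setminus C$ we have $\delta(C\cup K)\ge\delta(C)+g(K)$, with equality when $C\cup K$ is $X$ or $Y$. With $a=\min\{a_1,a_2\}$ and $b=\min\{b_1,b_2\}$, we also have

$$\mathrm{bal}(X)\le\delta(C)+2a,\qquad\mathrm{bal}(Y)\le\delta(C)+2b.\tag{4}$$

For $q=(q_1,q_2)\in[0,1]^2$, let $w_i=(1-q_i)a_i+q_ib_i$ and $w(q)=w_1+w_2$. The *size* $\sum_i\big((1-q_i)|P_i|+q_i|Q_i|\big)$ is affine in $q$, so it is constant on some line through $(p,p)$. Therefore $(p,p)$ is the mean of a random point $q$ on the boundary of the square whose size is always at most $k-|C|$.

At such a point, choose $i$ with $q_i\in\{0,1\}$ and let $j$ be the other index. Take all of $P_i$ if $q_i=0$, and all of $Q_i$ if $q_i=1$. Apply Lemma 1 to $P_j,Q_j,q_j$ with the rest of the budget $k-|C|$. Let $K_q$ be the union of the two sets obtained. Then $C\cup K_q$ is a solution that meets some side in a candidate. The surplus $s(q)=g(K_q)-\frac89w(q)$ satisfies

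$$s(q)\ge w_i/9\qquad\text{and}\qquad s(q)\ge w(q)/9-\min\{a_j,b_j\}.\tag{5}$$

We claim that $\mathbb E\,s(q)\ge pb/81$. Assume $a_1\le a_2$, the other case being symmetric. Since $\mathbb Eq_1=p$, it suffices to show $s(q)\ge q_1b/81$.

- If $q_i=1$, then $s(q)\ge b_i/9$.
- If $i=1$ and $q_1=0$, then $s(q)\ge0$ suffices.
- If $i=2$ and $q_2=0$, then (5) gives $s(q)\ge a_2/9$ and $s(q)\ge(q_1b_1-8a_2)/9$. Eight times the first inequality plus the second gives $9s(q)\ge q_1b_1/9$.

This proves the claim. Since (5) is symmetric in $X$ and $Y$, we also have $\mathbb E\,s(q)\ge(1-p)a/81$. Averaging the two bounds,

$$\mathbb E\,\delta(C\cup K_q)\ge\delta(C)+\frac89w(p,p)+\frac{(1-p)a+pb}{162}.$$

Now $(1-p)\delta(X)+p\,\delta(Y)=\delta(C)+w(p,p)$ and $\frac89\cdot\frac1{288}=\frac1{324}$. The lemma follows from (4). ∎

### 4.2 Finding a good set

We use two standard facts. A phase of Dinic's algorithm, which adds a blocking flow, strictly increases the residual distance from source to sink [7]. A phase can be carried out in time $O(m\log n)$ [18].

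Short augmenting paths go back to [10], and the ball-growing argument below is of the kind used in [13]. Approximate bipartite vertex covers are extracted from distance layers in [8]. What we need here is an error that is small relative to *each* side of the cover.

**Lemma 3.** *Given $\lambda>0$ with $O(\log n)$ bits, a set that is good at price $\lambda$ can be found in time $O(m\log^2n)$.*

*Proof.* Direct the edges from $V_1$ to $V_2$ and give them capacity 1. Join a source $s$ to $V_1$, and $V_2$ to a sink $t$, by arcs of capacity $\lambda$. Associate with $X\subseteq V$ the cut whose source side is $\{s\}\cup(V_1\setminus X)\cup(V_2\cap X)$. Its capacity is $\lambda|X|+m-\delta(X)$.

Run $H=2\lceil288\ln m\rceil+3$ phases, stopping earlier if the flow is maximum. The residual distance from $s$ to $t$ starts at 3 and is odd whenever it is finite. It therefore ends above $2H+1$.

Let $D_i$ be the set of nodes at residual distance $i$ from $s$. For $1\le j\le H$, let $X_j$ correspond to the source side $D_0\cup\dots\cup D_{2j}$. Let $n_j$ be the number of edges of $B$ between $D_{2j}\subseteq V_2$ and $D_{2j+1}\subseteq V_1$.

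The residual capacity leaving this source side is at most $n_j$. The flow value is at most the capacity of the cut associated with $O$. Therefore

$$\delta(X_j)+n_j\ge\mathrm{opt}+\lambda(|X_j|-k).$$

Moreover, $X_j$ contains $D_2,D_4,\dots,D_{2j}$ and $D_{2j+1},D_{2j+3},\dots,D_{2H+1}$. Hence

$$\mathrm{bal}(X_j)\ge\mu_j:=\min\{n_1+\dots+n_j,\ n_j+\dots+n_H\}.$$

So $X_j$ is good as soon as $n_j\le\mu_j/288$, which can be tested for all $j$ in linear time.

Suppose that no $j$ passes the test. Then every $n_j$ is at least 1. The indices at which the first sum attains the minimum form an initial segment. Along this segment the first sum grows by a factor greater than $288/287>e^{1/288}$ at each step, and it lies between 1 and $m$. So the segment has at most $1+288\ln m$ indices. The same bound holds for the remaining indices, read backwards. This contradicts the choice of $H$. ∎

### 4.3 Proof of Theorem 2

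There are $O(\log n)$ iterations and all prices have $O(\log n)$ bits, which gives the running time.

Initially and throughout, $X$ is good at $\lambda_X$, $Y$ is good at $\lambda_Y$, and $|X|<k\le|Y|$. At the end, choose $p$ with $(1-p)|X|+p|Y|=k$. Then

$$(1-p)\delta^*(X)+p\,\delta^*(Y)\ge\mathrm{opt}-(\lambda_X-\lambda_Y)\,p\,(|Y|-k)\ge\mathrm{opt}-\tfrac19 .$$

Lemma 2 gives $9\,\mathrm{sol}\ge8\,\mathrm{opt}-\frac89$. Since $\mathrm{sol}$ and $\mathrm{opt}$ are integers, $9\,\mathrm{sol}\ge8\,\mathrm{opt}$. ∎

## 5 An analysis of orders based on iterated degrees

Could the flows be replaced by a finer degree statistic? The *0-type* of a vertex is its side. Its *$(j+1)$-type* is its $j$-type together with the multiset of the $j$-types of its neighbours. This is colour refinement, and the 1-type records the side and the degree. Limits of such information, and of local algorithms, are studied for minimum vertex cover in [3, 9, 12].

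A *key of depth $r$* is a real function on $V$ that is constant on each $r$-type. It may otherwise depend on $B$ and $k$ in any way, and need not be efficiently computable. Its value is the worst result of SCAN over all orders by non-increasing key. Let $\rho_r$ be the infimum, over all instances, of the best value of a key of depth $r$ divided by $\mathrm{opt}$.

**Theorem 3.** *We have $\rho_1=3/4$ and, for $r\ge1$,*

$$\frac89-2^{-\Omega(\sqrt r)}\ \le\ \rho_r\ \le\ \frac89\Big(1+\frac{(300r)^{-r}}{90}\Big)^{-1}.$$

Theorem 1 gives $\rho_1\ge3/4$. For the converse, take $h=d$ in Section 3.2. The decoys and centres of a side then have the same key, and ties may place the decoys first.

### 5.1 The lower bound

Fix $\eta\in(0,1/2)$ and set

$$\Lambda=\ln(1+\eta^{-2}),\qquad T=\lceil48\cdot576^2\Lambda\rceil,\qquad r=T\lceil\log_2(3/\eta)\rceil=O(\log^2(1/\eta)).$$

We construct a random union $X$ of $r$-types with $\mathbb E|X|=k$ and $\mathbb E\,\delta^*(X)\ge(1-\eta)\mathrm{opt}$.

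This suffices. The upper boundary of the convex hull of the points $(|X|,\delta^*(X))$ provides a mixture of two outcomes with mean size $k$ and no smaller mean augmented value. Lemma 2 then gives a candidate whose completion covers at least $\frac89(1-\eta)\mathrm{opt}$ edges. The candidate is a union of $r$-types, and its indicator is the required key.

**Notation.** Write edges as $uv$ with $u\in V_1$. Let $\langle f\rangle$ be the sum of $f$ over all edges, and let $y^+=\max\{y,0\}$. Let $\mathcal F_j$ be the partition of $E$ by the $j$-types of the two ends. Let $a_j$ and $b_j$ be the averages of $\mathbf 1[u\in O]$ and $\mathbf 1[v\in O]$ over the cells of $\mathcal F_j$. These are martingales in $j$, with $\langle a_j\rangle,\langle b_j\rangle\le\mathrm{opt}$. Put

$$W_j(t)=\big\langle(a_j-t)^++(b_j-1+t)^+\big\rangle,\qquad w_j=\eta\,\mathrm{opt}+\min_{\eta\le t\le1-\eta}W_j(t).$$

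By Jensen's inequality, both are non-decreasing in $j$. Since $\eta\,\mathrm{opt}\le w_j\le3\,\mathrm{opt}$, some $i\le r-T$ satisfies $w_{i+T}\le2w_i$.

Let $w=w_i$, let $t$ attain the minimum in $w_{i+T}$, and set $\alpha_j=a_j-t$ and $\beta_j=b_j-1+t$. Then $\langle\alpha_j^++\beta_j^+\rangle\le2w$ for all $j\le i+T$.

**Choice of the depth.** Let $\Delta_j=\langle|\alpha_{j+1}^+-\alpha_j^+|\rangle$ and $\Delta_j'=\langle|\beta_{j+1}^+-\beta_j^+|\rangle$. We bound these with an entropy potential, a standard device for the variation of martingales (see [15]).

Let $\Phi(y)=(y+\eta^2)\ln(1+y/\eta^2)-y$. On $[0,1]$ we have $\Phi(0)=0$, $0\le\Phi'\le\Lambda$ and $\Phi''(y)=1/(y+\eta^2)$. Apply Taylor's formula at $\alpha_j^+$. The first-order term has a non-negative sum by Jensen's inequality, so

$$I_j:=\big\langle\Phi(\alpha_{j+1}^+)-\Phi(\alpha_j^+)\big\rangle\ge\Big\langle\frac{(\alpha_{j+1}^+-\alpha_j^+)^2}{2(\alpha_j^++\alpha_{j+1}^++\eta^2)}\Big\rangle .$$

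An edge contributes only if $a_j>\eta$ or $a_{j+1}>\eta$, and there are at most $2\,\mathrm{opt}/\eta$ such edges. Cauchy–Schwarz over these edges gives $\Delta_j^2\le2I_j(4w+2\eta\,\mathrm{opt})\le12wI_j$. The same argument applies to $\beta$.

Over $i\le j<i+T$, the two potentials together increase by at most $2\Lambda w$. Hence $\sum_j(\Delta_j+\Delta_j')^2\le48\Lambda w^2$, and we can fix $j$ in this range with

$$\Delta_j+\Delta_j'\le w/576.\tag{6}$$

**The random set.** For each vertex $v$, let $x(v)$ be the proportion of vertices of its $(j+1)$-type that belong to $O$. For $\theta$ uniform in $(0,1)$, let

$$X=\{u\in V_1:x(u)>\theta\}\cup\{v\in V_2:x(v)>1-\theta\}.$$

This is a union of $r$-types, $\mathbb E|X|=k$, and $\mathbb E\deg(X)=\deg(O)$.

On an edge $uv$, set $\alpha=x(u)-t$ and $\beta=x(v)-1+t$. Partition $E$ by the $(j+1)$-type of $u$ and the $j$-type of $v$. This partition lies between $\mathcal F_j$ and $\mathcal F_{j+1}$. All vertices $u$ of one $(j+1)$-type have equally many edges in a given cell, so $\alpha$ is the average of $\alpha_{j+1}$ over the cells. The symmetric statement holds for $\beta$.

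**Its coverage.** An edge has both ends in $X$ with probability $(\alpha+\beta)^+$. By Jensen's inequality, at least $\langle(\alpha_{j+1}+\beta_{j+1})^+\rangle$ edges have both ends in $O$. Thus

$$\mathrm{opt}-\mathbb E\,\delta(X)\le\langle(\alpha+\beta)^+\rangle-\langle(\alpha_{j+1}+\beta_{j+1})^+\rangle.\tag{7}$$

Expand both terms by the identity $(y+z)^+=(y^++z)^++(y+z^+)^+-y^+-z^+$. Since $\alpha_j$ is constant on the cells of both intermediate partitions, Jensen's inequality gives

$$\begin{aligned}\langle(\alpha^++\beta)^+\rangle&\le\langle(\alpha_j^++\beta)^+\rangle+\langle(\alpha^+-\alpha_j^+)^+\rangle\\&\le\langle(\alpha_j^++\beta_{j+1})^+\rangle+\langle(\alpha_{j+1}^+-\alpha_j^+)^+\rangle\\&\le\langle(\alpha_{j+1}^++\beta_{j+1})^+\rangle+\Delta_j .\end{aligned}$$

Also $\langle\alpha^+\rangle\ge\langle\alpha_j^+\rangle\ge\langle\alpha_{j+1}^+\rangle-\Delta_j$. Together with the two symmetric bounds and (6), this shows that (7) is at most $2(\Delta_j+\Delta_j')\le w/288$.

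**Its balance.** As $\theta$ grows, $\delta(X\cap V_1)$ does not increase and $\delta(X\cap V_2)$ does not decrease. So for some $t'\in[0,1]$, the balance equals the second quantity for $\theta<t'$ and the first for $\theta>t'$. Integrating,

$$\mathbb E\,\mathrm{bal}(X)=\big\langle(x(u)-t')^++(x(v)-1+t')^+\big\rangle\ge W_i(t').$$

Moving $t'$ to the nearest point of $[\eta,1-\eta]$ raises $W_i$ by at most $\eta\,\mathrm{opt}$, because $(y-1+\eta)^+\le\eta y$ on $[0,1]$. Hence $\mathbb E\,\mathrm{bal}(X)\ge w-2\eta\,\mathrm{opt}$.

The balance therefore makes up for the lost coverage, and $\mathbb E\,\delta^*(X)\ge(1-\eta)\mathrm{opt}$, as required.

### 5.2 The upper bound

We build a graph with two disconnected halves that $r$-types barely distinguish. A good solution uses $V_1$ in one half and $V_2$ in the other.

**Random signs.** Let $\Gamma=300r$, $M_j=\Gamma^{j-r-1}$ and $\xi_0=0$. For $j=1,\dots,r$, given the earlier signs, draw $\sigma_j,\tau_j\in\{\pm1\}$ independently, each with mean $\xi_{j-1}/M_j$. Then set

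$$\xi_j=M_j(\sigma_j+\tau_j)-\xi_{j-1}.$$

Finally draw a sign $\chi$ with mean $\xi_r$, and put $\sigma_{r+1}=\tau_{r+1}=\chi$. Write $\sigma,\tau$ for the full vectors of length $r+1$. By induction $|\xi_j|\le3M_j$, so every mean used has absolute value at most $1/(100r)$.

For $1\le j\le r$ we have $\mathbb E[\xi_j\mid\sigma_{\le j},\tau_{<j}]=M_j\sigma_j$, and therefore

$$\mathbb E[\sigma_{j+1}\mid\sigma_{\le j},\tau_{<j}]=\sigma_j/\Gamma.\tag{8}$$

We need three properties, which also hold with $\sigma$ and $\tau$ exchanged.

- **(a)** $\mathbb E\sigma_1=\mathbb E\chi=0$ and $\mathbb E[\sigma_1\chi]=\Gamma^{-r}$. This follows from $\xi_0=0$ and (8).
- **(b)** For $j<r$, the law of $\tau_{\le j}$ given $\sigma$ depends only on $\sigma_{\le j+1}$. Indeed, (8) gives $\Pr(\tau_{\le j},\sigma)=\Pr(\tau_{\le j},\sigma_{\le j+1})\prod_{i=j+1}^r\frac12(1+\sigma_i\sigma_{i+1}/\Gamma)$.
- **(c)** $\Pr(\sigma_{\le r}\mid\tau)/\Pr(\sigma_{\le r})\in[0.9,1.1]$. Indeed, the joint law of the $2r+1\le3r$ signs has density in $[0.97,1.031]$ with respect to the uniform law. So the quotient lies between $0.97/1.031^2$ and $1.031/0.97^2$.

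**The graph.** For each $\sigma$, put in $V_1$ a group $L_\sigma$ of $m_0\Pr(\sigma)(1+\sigma_1/10)/(3D)$ vertices. For each $\tau$, put in $V_2$ a group $R_\tau$ of $m_0\Pr(\tau)/D$ vertices. Join $L_\sigma$ to $R_\tau$ by a biregular graph with $m_0\Pr(\sigma,\tau)$ edges. All probabilities are rational, so this is possible when $D$, and then $m_0$, are large and sufficiently divisible. Attach $D$ leaves to each vertex of $V_2$.

Now replace every vertex by $N$ copies and every edge by $K_{N,N}$. Measure vertices in units of $Nm_0/(3D)$ and edges in units of $N^2m_0$. Let $k$ be two units.

**The optimum.** Take the groups $L_\sigma$ with $\chi=-1$ and the groups $R_\tau$ with $\chi=1$. By (a), their total size is $2-\Gamma^{-r}/20$. They cover all edges between groups and half of the leaf edges, which makes $3/2$ units. Spending the remaining budget in $V_2$ gives

$$\mathrm{opt}\ge\tfrac32+\Gamma^{-r}/60.\tag{9}$$

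**The value of a key.** By (b) and induction on $j\le r$, the $j$-type of a vertex of $L_\sigma$ depends only on $\sigma_{\le j}$. Likewise, the $j$-type of a vertex of $R_\tau$, or of a leaf attached to it, depends only on $\tau_{\le j}$.

Given any key of depth $r$, break ties by listing first copies first, then second copies, and so on. A prefix of $V_1$ then contains, up to $1/N$, the same fraction of the copies of all vertices with a given $\sigma_{\le r}$. The same holds in $V_2$.

Consider a solution of SCAN. Let $x(\sigma)$ and $y(\tau)$ be the fractions it takes from the groups, rounded down on the prefix side to the common fraction just described. Then either $x$ depends only on $\sigma_{\le r}$, or $y$ depends only on $\tau_{\le r}$. The budget gives

$$\mathbb E[(1+\sigma_1/10)x]+3\,\mathbb Ey\le2.$$

By biregularity, the solution has value at most $\mathbb E[x+2y-xy]+O(1/N+1/D)$. The term $1/D$ accounts for any leaves it takes.

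Let $p=\mathbb Ex$ and $q=\mathbb Ey$. Since $0\le x\le1$, we have $\mathbb E|x-p|\le2p(1-p)$. By (a), the budget inequality then yields $3q\le2-p+p(1-p)/5$.

If $x$ depends only on $\sigma_{\le r}$, then (c) gives $|\mathbb E[x-p\mid\tau]|\le\mathbb E|x-p|/10$. If $y$ depends only on $\tau_{\le r}$, it gives $|\mathbb E[y-q\mid\sigma]|\le1/10$. In both cases $|\mathbb E[xy]-pq|\le p(1-p)/5$. Consequently,

$$\mathbb E[x+2y-xy]\le p+(2-p)q+\frac{p(1-p)}5\le p+\frac{(2-p)^2}3+\Big(\frac2{15}+\frac15\Big)p(1-p)=\frac43 .$$

Comparing with (9) and letting $D,N\to\infty$ completes the proof of Theorem 3. ∎

The deficit $8/9-\rho_r$ thus lies between $r^{-O(r)}$ and $2^{-\Omega(\sqrt r)}$. We leave its exact order open.

## References

1. A. Ageev, M. Sviridenko. Approximation algorithms for maximum coverage and max cut with given sizes of parts. IPCO 1999.
2. N. Apollonio, B. Simeone. The maximum vertex coverage problem on bipartite graphs. *Discrete Appl. Math.* 165, 2014.
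3. A. Atserias, A. Dawar. Definable inapproximability: new challenges for Duplicator. arXiv:1806.11307.
4. É. Bonnet, B. Escoffier, V. Th. Paschos, G. Stamoulis. A 0.821-ratio purely combinatorial algorithm for maximum $k$-vertex cover in bipartite graphs. arXiv:1409.6952 (the version referred to here); also LATIN 2016.
5. É. Bonnet, B. Escoffier, V. Th. Paschos, G. Stamoulis. Purely combinatorial approximation algorithms for maximum $k$-vertex cover in bipartite graphs. *Discrete Optim.* 27, 2018.
6. B. Caskurlu, V. Mkrtchyan, O. Parekh, K. Subramani. Partial vertex cover and budgeted maximum coverage in bipartite graphs. *SIAM J. Discrete Math.* 31(3), 2017.
7. E. Dinic. Algorithm for solution of a problem of maximum flow in networks with power estimation. *Soviet Math. Dokl.* 11, 1970.
8. S. Faour, F. Kuhn. Approximate bipartite vertex cover in the CONGEST model. arXiv:2011.10014.
9. M. Göös, J. Suomela. No sublogarithmic-time approximation scheme for bipartite vertex cover. arXiv:1205.4605.
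10. J. Hopcroft, R. Karp. An $n^{5/2}$ algorithm for maximum matchings in bipartite graphs. *SIAM J. Comput.* 2, 1973.
11. K. Jain, V. Vazirani. Approximation algorithms for metric facility location and $k$-median problems using the primal-dual schema and Lagrangian relaxation. *J. ACM* 48, 2001.
12. F. Kuhn, T. Moscibroda, R. Wattenhofer. Local computation: lower and upper bounds. *J. ACM* 63, 2016.
13. T. Leighton, S. Rao. Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms. *J. ACM* 46, 1999.
14. P. Manurangsi. A note on max $k$-vertex cover: faster FPT-AS, smaller approximate kernel and improved approximation. arXiv:1810.03792.
15. A. Neyman. The maximal variation of martingales of probabilities and repeated games with incomplete information. *J. Theoret. Probab.* 26, 2013.
16. V. Th. Paschos. Combinatorial approximation of maximum $k$-vertex cover in bipartite graphs within ratio 0.7. *RAIRO Oper. Res.* 52, 2018.
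17. V. Th. Paschos. A polynomial time approximation schema for maximum $k$-vertex cover in bipartite graphs. arXiv:1909.08435.
18. D. Sleator, R. Tarjan. A data structure for dynamic trees. *J. Comput. System Sci.* 26, 1983.
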